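\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\Hh}{\mathcal H}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When the maximal dose can fail in a parabolic system modeling glioma therapy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how the outcome of a therapy depends on the dose in the parabolic model of glioma virotherapy of Garavello and Rossi. Let $a>0$ be the growth rate of the untreated tumor, $\lambda$ the growth rate of the infection inside a large tumor, and $\delta_v$ the clearance rate of the virus. Assume that the maximal dose exceeds the stability threshold of the tumor-free state. We prove that there exist a domain and a tumor which some control cures, while the maximal dose does not, if and only if $-\delta_v<\lambda<a$. In this range, given any two disjoint compact sets of admissible constant doses above the threshold, we construct a thin horn-shaped domain and a tumor which is cured by every dose in the first set and grows at the untreated rate under every dose in the second. On such domains, for long horizons, the optimal control problem can have arbitrarily many local minimizers, one of them exponentially worse than the optimum.
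\end{abstract}

\section{Introduction}

This paper concerns a system of three parabolic equations, for uninfected cancer cells, infected cancer cells and an oncolytic virus, proposed in~\cite{GR} to describe a therapy of glioma. The control is the rate at which the virus is infused, and it takes values in $[0,U]$. Since the virus only harms the tumor, one may expect a larger dose to be always at least as effective as a smaller one. However, the tumor also shelters and reproduces the virus. Destroying it early may therefore leave less virus at a later time.

In~\cite{GR} the authors prove well posedness, existence of optimal controls and a first order necessary condition. Their introduction also mentions sufficient conditions, but their theorems leave open whether the first order condition identifies the optimal controls, and whether the maximal dose is optimal when side effects are ignored. For a related system with haptotaxis, and with neither proliferation nor infusion, a critical virus production rate is found in~\cite{TW}. The closest observation to ours is in~\cite{JKF}: in simulations of an ODE model with Gompertz growth, low and high injections eradicate a tumor, while intermediate ones leave it dormant. For other semilinear control problems, non-uniqueness of minimizers~\cite{CH,Pighin} and non-global local minimizers~\cite{Pighin} are obtained by choosing a suitable target in a tracking functional.

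Our results depend on the position of the rate $\lambda=\delta_2(b\beta/B-1)$ with respect to $-\delta_v$ and to $a=\alpha-\delta_1$; the coefficients are those of~\eqref{eq:model} below. We assume $a>0$ and $U>a\delta_v/\beta$.
\begin{itemize}
\item If $\lambda\le-\delta_v$, a larger dose always gives a smaller tumor (Theorem~\ref{thm:slow}).
\item If $\lambda\ge a$, every constant dose above $a\delta_v/\beta$ cures every tumor (Theorem~\ref{thm:fast}).
\item If $-\delta_v<\lambda<a$, cure and escape can be prescribed on any two disjoint compact sets of such doses, by a suitable choice of the domain and of the initial data (Theorem~\ref{thm:main}).
\end{itemize}
The third statement is the main result, and the first two show that its range is sharp, endpoints included. It extends to controls depending on time and space, and it yields, for long horizons $T$, arbitrarily many local minimizers of a cost functional of~\cite{GR} (Theorem~\ref{thm:minima}). One of them has a cost of order $e^{aT}$, the largest possible, while the optimal cost is at most linear in $T$. Hence in this range no local optimality condition can be sufficient in general, even up to a subexponential factor. The domains in these examples are thin and not convex. We make no claim about a domain fixed in advance.

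The construction has two ingredients. First, in the space independent system, one large injection of tumor and virus reverses the ranking of the therapies on one side of a chosen threshold and preserves it on the other side. Repeated injections produce any ranking, as in sorting by prefix reversals~\cite{GP}. This step uses a fast reaction limit in the spirit of~\cite{Evans}, and it is reminiscent of the simultaneous control of neural ODEs~\cite{RZ}. Second, the injections can be stored in the initial datum: mass placed deep inside an exponential horn reaches the wide end at a prescribed time and mixes there almost instantly. This is an instance of the cutoff phenomenon~\cite{Diaconis}. Thin domains and the reduction to ODEs by fast mixing are classical tools; see~\cite{CHS,HR}.

Section~\ref{sec:def} contains the model and three preliminary estimates. Section~\ref{sec:safe} treats the cases $\lambda\le-\delta_v$ and $\lambda\ge a$. In Section~\ref{sec:ode} we study the space independent system with impulses. The main theorem is proved in Section~\ref{sec:main} and applied to optimal control in Section~\ref{sec:opt}. Appendix~\ref{sec:horn} deals with the heat equation in a horn.

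\section{Basic definitions and notations}\label{sec:def}

Let $\Omega\subseteq\R^N$, $N\ge2$, be a smooth bounded domain. The system of~\cite{GR} is
\begin{equation}\label{eq:model}
\left\{\begin{array}{l}
\partial_t\rho_1=\Delta\rho_1+(\alpha-\delta_1)\rho_1-\beta\rho_1v\\
\partial_t\rho_2=\Delta\rho_2+\beta\rho_1v-\delta_2\rho_2\\
\partial_tv=\Delta v+b\delta_2\rho_2-B\rho_1v-\delta_vv+u,
\end{array}\right.
\end{equation}
with positive coefficients, homogeneous Neumann conditions, and bounded nonnegative initial data $\rho_{1,o},\rho_{2,o},v_o$. The set $\mathcal U$ of controls consists of the measurable maps $u:(0,+\infty)\times\Omega\to[0,U]$. For each of them there is a unique weak solution, which is nonnegative and bounded on bounded time intervals~\cite[Theorem~3.2]{GR}. We set
\[
a=\alpha-\delta_1,\qquad r=\frac{b\beta\delta_2}{B},\qquad\lambda=r-\delta_2 .
\]
\emph{Throughout the paper we assume $a>0$ and we fix $U_*$ such that}
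\begin{equation}\label{eq:standing}
a\delta_v/\beta<U_*<U .
\end{equation}
The number $a\delta_v/\beta$ is the constant dose above which the tumor-free equilibrium is linearly stable.

We write $\av f$ for the mean of $f$ over $\Omega$, $\norm f_p=\av{\abs f^p}^{1/p}$, $H_t$ for the Neumann heat semigroup, $\Hh=\partial_t-\Delta$, and $s_\pm=\max\{\pm s,0\}$. The positive constants $c$ and $C$ may change from line to line.

\begin{definition}
A control $u\in\mathcal U$ \emph{cures} the tumor if $\norm{\rho_1(t)+\rho_2(t)}_\infty$ tends to $0$ exponentially as $t\to+\infty$. The \emph{discounted dose} of $u$ is
\[
D(u)=a\int_0^{+\infty}e^{-at}\av{u(t)}\dd t\in[0,U].
\]
\end{definition}

Note that $D(u)=u$ for a constant control. For $\gamma_1>0$, $\gamma_2,\gamma_3\ge0$ and $p\ge1$, we consider the functional
\begin{equation}\label{eq:J}
J_T(u)=\int_\Omega\bigl(\gamma_1\rho_1(T,x)+\gamma_2\rho_2(T,x)\bigr)\dd x+\gamma_3\int_0^T\!\!\int_\Omega u^p\dd x\dd t
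\end{equation}
on $\mathcal U_T=L^2((0,T)\times\Omega;[0,U])$; see~\cite[Remark~2]{GR}. The necessary condition of~\cite[Section~6]{GR}, satisfied by every local minimizer $u^*$, is
\begin{equation}\label{eq:VI}
J_T'(u^*)(u-u^*)\ge0\qquad\text{for all }u\in\mathcal U_T .
\end{equation}

\subsection{Rescaling and preliminary estimates}

In all lemmas, propositions and proofs we replace $(\rho_1,\rho_2,v,u)$ by $(B\rho_1,B\rho_2,\beta v,\beta u)$, and we rescale doses and weights accordingly. Thus $U_*>a\delta_v$, and $z=(\rho_1,\rho_2,v)$ solves
\begin{equation}\label{eq:sys}
\Hh z=F(z)+u\,\ee_3,\quad
F(z)=\bigl((a-v)\rho_1,\ \rho_1v-\delta_2\rho_2,\ r\rho_2-\rho_1v-\delta_vv\bigr),
\end{equation}
where $\ee_1,\ee_2,\ee_3$ is the standard basis. Put $k=r/(a+\delta_2)$, so that $k<1$ exactly when $\lambda<a$, and define
\[
P=\rho_1+\rho_2,\qquad n=\rho_2+v,\qquad w=\rho_1-v,\qquad\Phi=w-kP .
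\]
The quadratic term cancels in these combinations:
\begin{align}
\Hh P&=(a+\delta_2)\rho_1-\delta_2P,\label{eq:P}\\
\Hh n&=\lambda\rho_2-\delta_vv+u=\lambda n-(\lambda+\delta_v)v+u,\label{eq:n}\\
\Hh\Phi&=a\Phi+(a+\delta_v)v-u.\label{eq:Phi}
\end{align}
The maximum principle gives the bounds, independent of $\Omega$,
\begin{equation}\label{eq:apriori}
P(t)\le e^{at}\norm{P(0)}_\infty,\qquad n(t)\le e^{\lambda_+t}\bigl(\norm{n(0)}_\infty+Ut\bigr).
\end{equation}

The Lipschitz constant in~\cite[Theorem~4.1]{GR} depends on the size of the data, which will be unbounded in our construction. The classical $L^1$ contractivity of a bimolecular reaction removes this dependence. On $\R^3$ we use the norm $\abs z=\abs{\rho_1}+\abs{\rho_1+\rho_2}+\abs v$.

\begin{lemma}\label{lem:lip}
Let $z,\tilde z$ solve~\eqref{eq:sys} with controls $u,\tilde u$, and let $L=2a+\delta_2+r$. Then, a.e.\ in $\Omega$,
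\[
\abs{z(t)-\tilde z(t)}\le e^{Lt}\bigl(H_t\abs{z(0)-\tilde z(0)}+t\norm{u-\tilde u}_\infty\bigr).
\]
\end{lemma}

\begin{proof}
The differences $X=\rho_1-\tilde\rho_1$, $Q=P-\tilde P$ and $Z=v-\tilde v$ satisfy
\begin{gather*}
\Hh X=(a-v)X-\tilde\rho_1Z,\qquad\Hh Q=(a+\delta_2)X-\delta_2Q,\\
\Hh Z=-(\tilde\rho_1+\delta_v)Z-vX+r(Q-X)+u-\tilde u .
\end{gather*}
Apply Kato's inequality to each equation and add. The terms $v\abs X$ and $\tilde\rho_1\abs Z$ cancel, so $\Hh\abs{z-\tilde z}\le L\abs{z-\tilde z}+\abs{u-\tilde u}$ in the weak sense. The maximum principle concludes the proof.
\end{proof}

We repeatedly use the fact that a linear parabolic system with bounded coefficients and nonnegative off-diagonal coupling, called cooperative, preserves nonnegativity. The next two lemmas detect cure and escape.

\begin{lemma}\label{lem:cure}
Let $\theta>0$ and $V>a$ satisfy $(\theta+\delta_v)V\le U_*$. Assume $\rho_1(t_0)\le\theta$, $v(t_0)\ge V$, and $u\ge U_*$ for $t\ge t_0$. Then $\rho_1\le\theta e^{-(V-a)(t-t_0)}$ and $v\ge V$ for $t\ge t_0$, and $u$ cures the tumor.
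\end{lemma}

\begin{proof}
The functions $X=\theta e^{-(V-a)(t-t_0)}-\rho_1$ and $Z=v-V$ satisfy
\[
\Hh X=(a-V)X+\rho_1Z,\qquad\Hh Z\ge-(\rho_1+\delta_v)Z+VX,
\]
so they remain nonnegative. The decay of $P$ follows from~\eqref{eq:P}.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $\lambda<a$ and $t_0\ge0$. For every $u\in\mathcal U$ there is $\Lambda(u)$ such that
\[
e^{-a(t-t_0)}\bigl((1-k)\av{\rho_1(t)},\av{\rho_2(t)}\bigr)\to(\Lambda(u),0)\qquad\text{as }t\to+\infty .
\]
For fixed domain and initial data, the convergence is uniform in $u$. Moreover
\[
\abs{\Lambda(u)-\av{\Phi(t_0)}}\le C_*\bigl(\av{n(t_0)}+1\bigr),
\]
where $C_*$ depends only on the coefficients and on $U$.
\end{lemma}

\begin{proof}
By~\eqref{eq:n}, both $\av{v(t)}$ and $\av{\rho_2(t)}$ are at most $e^{\lambda_+(t-t_0)}(\av{n(t_0)}+U(t-t_0))$, and $\lambda_+<a$. By~\eqref{eq:Phi}, $e^{-a(t-t_0)}\av{\Phi(t)}$ therefore converges uniformly to
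\[
\Lambda(u)=\av{\Phi(t_0)}+\int_{t_0}^{+\infty}e^{-a(t-t_0)}\av{(a+\delta_v)v-u}\dd t .
\]
It remains to observe that $(1-k)\rho_1=\Phi+k\rho_2+v$.
\end{proof}

\section{Slow and fast replication}\label{sec:safe}

In this section we show that, outside the range $-\delta_v<\lambda<a$, the maximal dose cures every tumor that can be cured. The domain and the initial data are arbitrary.

\begin{theorem}\label{thm:slow}
Assume $\lambda\le-\delta_v$. If $u\le\tilde u$, the corresponding solutions satisfy
\[
\tilde\rho_1\le\rho_1,\qquad\tilde\rho_1+\tilde\rho_2\le\rho_1+\rho_2 .
\]
If moreover $\gamma_1\ge\gamma_2$, $\gamma_3=0$ and $\rho_{1,o}\not\equiv0$, then $u^*\equiv U$ is the only solution of~\eqref{eq:VI} and the only minimizer of $J_T$.
\end{theorem}

\begin{proof}
The assumption means that $\theta=r/(\delta_2-\delta_v)\in(0,1]$. The function $W=w-\theta P$ satisfies $\Hh W=-\delta_vW+(a+\delta_v)(1-\theta)\rho_1-u$, and $v=\rho_1-W-\theta P$. Hence $X=\rho_1-\tilde\rho_1$, $Q=P-\tilde P$ and $Y=W-\tilde W$ solve
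\[
\left\{\begin{array}{l}
\Hh X=(a-v-\tilde\rho_1)X+\tilde\rho_1(Y+\theta Q)\\
\Hh Q=-\delta_2Q+(a+\delta_2)X\\
\Hh Y=-\delta_vY+(a+\delta_v)(1-\theta)X+\tilde u-u,
\end{array}\right.
\]
with zero initial data. This system is cooperative, so $X,Q,Y\ge0$. In particular, under the additional assumptions, $U$ minimizes $J_T$.

Let now $u\in\mathcal U_T$ differ from $U$. Take $\tilde u=u+\eps(U-u)$, divide by $\eps$ and let $\eps\to0$, as allowed by~\cite[Proposition~6.1]{GR}. The limit $(X,Q,Y)$ solves the same system with $\tilde\rho_1=\rho_1$ and source $U-u$. Since the heat kernel is positive, $\rho_1>0$ for $t>0$ and $Y>0$ for $t$ close to $T$. Thus $X(T),Q(T)>0$, and
\[
J_T'(u)(U-u)=-\int_\Omega\bigl((\gamma_1-\gamma_2)X(T)+\gamma_2Q(T)\bigr)\dd x<0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fast}
Assume~\eqref{eq:standing} and $\lambda\ge a$. Then every $u\in\mathcal U$ such that $u\ge U_*$ for all large times cures the tumor.
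\end{theorem}

\begin{proof}
By~\eqref{eq:n}, $\Hh n\ge-\delta_vn+u$. So there are $V>a$ and $t_0$ such that $n\ge V$ and $u\ge U_*$ for $t\ge t_0$. We only consider such times. Set $\mathcal L=\Hh-(a-v)$ and $f=n+\delta_v$. Then $\mathcal L\rho_1=0$ and
\[
\mathcal Lf=(\lambda-a)\rho_2+v(n-a)+u-a\delta_v\ge\eps(vf+1)
\]
for some $\eps\in(0,1)$. By comparison, $\rho_1\le C_0f$ for some $C_0>0$. Consequently
\[
\mathcal L\rho_2=vP-(a+\delta_2)\rho_2\le(C_0+1)vf-(a+\delta_2)\rho_2 .
\]
Let $\eta=\eps/(2C_0+2)$ and $g=f-\eta\rho_2$. Then $f/2\le g\le f$ and
\[
\mathcal Lg\ge\tfrac12\eps\delta_vv+\eps+\eta(a+\delta_2)\rho_2\ge cg .
\]
Comparing $\rho_1$ with a multiple of $e^{-ct}g$, we get $\rho_1\le Ce^{-ct}(n+\delta_v)$. Finally, with $\theta=(\lambda+\delta_v+1)/\delta_2$, equations~\eqref{eq:P} and~\eqref{eq:n} give
\[
\Hh(n+\theta P)\le-\delta_vn-P+U+Ce^{-ct}(n+\delta_v).
\]
Hence $n$ is bounded. So $\rho_1$ decays exponentially, and so does $P$ by~\eqref{eq:P}.
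\end{proof}

\section{The space independent system with impulses}\label{sec:ode}

From now on $-\delta_v<\lambda<a$. In this section controls depend only on time, and we study
\begin{equation}\label{eq:ode}
\dot z=F(z)+u(t)\,\ee_3 .
\end{equation}
Identities \eqref{eq:P}--\eqref{eq:Phi} hold with $\Hh$ replaced by the time derivative. Note that
\begin{equation}\label{eq:wP}
w=\frac{\Phi+kn}{1-k},\qquad P=\frac{\Phi+n}{1-k},\qquad v=w_-+\min\{\rho_1,v\}.
\end{equation}

\subsection{The effect of one large impulse}

Large solutions will be described by the globally Lipschitz system
\begin{equation}\label{eq:limit}
\dot\Phi=a\Phi+(a+\delta_v)w_-,\qquad\dot n=\lambda n-(\lambda+\delta_v)w_-,\qquad w=\frac{\Phi+kn}{1-k}.
\end{equation}
For $q\in\R$, let $(\Phi_q,n_q,w_q)(s)$ be the solution of~\eqref{eq:limit} such that
\begin{equation}\label{eq:early}
\Phi_q(s)=qe^{as},\qquad n_q(s)=(1-k)e^{\lambda s}
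\end{equation}
for $s$ near $-\infty$. If $q\ge0$, then~\eqref{eq:early} holds for all $s$. If $q<0$, it holds up to the time
\[
s_q=\frac1{a-\lambda}\ln\frac{k(1-k)}{\abs q},
\]
at which $w_q$ vanishes. In particular the solution is continuous in $(q,s)$. After $s_q$ it is given by the solution of~\eqref{eq:ode} with $u=0$ issuing from $(0,(1-k)e^{\lambda s_q},0)$. Thus, for $q<0$ and $s>s_q$,
\begin{gather*}
w_q(s)<0,\qquad\Phi_q(s)=-(1-k)e^{\lambda s}E(s-s_q),\\
E(\tau)=e^{-\lambda\tau}\Bigl(ke^{-\delta_2\tau}+r\int_0^\tau e^{-\delta_v(\tau-\tau')-\delta_2\tau'}\dd\tau'\Bigr).
\end{gather*}
Computing the integral, we see that $E'/E\to-\lambda-\min\{\delta_2,\delta_v\}$ as $\tau\to+\infty$. This limit is negative, because $\lambda+\delta_2=r>0$ and $\lambda+\delta_v>0$. Since $s_q$ increases with $q<0$, we have proved the following lemma.

\begin{lemma}\label{lem:flip}
Let $\mathcal Q\subseteq\R\setminus\{0\}$ be compact. For all large $s$, the map $q\mapsto\Phi_q(s)$ is negative and strictly decreasing on $\mathcal Q\cap(-\infty,0)$, and it is positive and strictly increasing on $\mathcal Q\cap(0,+\infty)$.
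\end{lemma}

Next we show that one impulse produces this map.

\begin{lemma}\label{lem:pulse}
Fix a bounded set $\mathcal Z\subseteq\R_+^3$, $M_0>0$ and $\vartheta\in\R$. For large $A$, define $t_A$ and $M$ by $M=M_0e^{at_A}=Ae^{\lambda t_A}$, and set
\[
I_A=\bigl(A,\ 0,\ (1-k)A+M_0\vartheta+(a+\delta_v)k_0\bigr),\qquad k_0=\frac{a-\lambda}a-\ln k .
\]
Let $z$ solve~\eqref{eq:ode} with $z(0)=\zeta+I_A$, where $\zeta\in\mathcal Z$, and let
\[
q=\frac1{M_0}\Bigl(\Phi(\zeta)-\int_0^{+\infty}e^{-at}u(t)\dd t\Bigr)-\vartheta .
\]
Then, as $A\to+\infty$, we have $t_A,M\to+\infty$ and
\[
M^{-1}(\Phi,n)(t_A+s)-(\Phi_q,n_q)(s)\to0,
\]
uniformly in $\zeta$, in $u$, and in $s$ in bounded sets.
\end{lemma}

\begin{proof}
All estimates below are uniform in $\zeta$ and $u$. At time $0$ we have $w=kA+O(1)$ and $\rho_1,P=A+O(1)$. Let $[0,t^*)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
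w>\tfrac k2Ae^{\lambda t},\qquad P<2Ae^{\lambda t}.
\end{equation}
Since $w\le\rho_1\le P$, the equation for $\rho_1$ gives, on this interval,
\begin{equation}\label{eq:R}
R(t):=\int_0^tv\dd\tau=at-\ln\frac{\rho_1(t)}{\rho_1(0)}=(a-\lambda)t+O(1).
\end{equation}
Integrating~\eqref{eq:Phi} and~\eqref{eq:n}, we deduce
\begin{align}
e^{-at}\Phi(t)&=\Phi(0)-\int_0^te^{-a\tau}u\dd\tau+(a+\delta_v)\Bigl(e^{-at}R(t)+a\int_0^te^{-a\tau}R\dd\tau\Bigr),\label{eq:Phi-int}\\
n(t)&=(1-k)Ae^{\lambda t}+O\bigl((1+t)e^{\lambda_+t}\bigr).\label{eq:n-int}
\end{align}
Here $\Phi(0)=\Phi(\zeta)-M_0\vartheta-(a+\delta_v)k_0$, so $\Phi(t)=O(e^{at})$. By~\eqref{eq:wP},
\begin{equation}\label{eq:close}
\abs{w-kAe^{\lambda t}}+\abs{P-Ae^{\lambda t}}\le C_1e^{at}=\frac{C_1}{M_0}e^{(a-\lambda)(t-t_A)}Ae^{\lambda t},
\end{equation}
with $C_1$ independent of $A$. Fix any $s_0$ so negative that $C_1e^{(a-\lambda)s_0}<kM_0/2$ and that~\eqref{eq:early} holds at $s_0$ for all the values of $q$ under consideration. Then~\eqref{eq:close} shows that~\eqref{eq:boot} cannot fail on $[0,t_A+s_0]$. So $t^*>t_A+s_0$.

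On each fixed bounded time interval, \eqref{eq:R} and~\eqref{eq:close} show that $\rho_1/A=(w+v)/A$ tends to $ke^{\lambda t}$ in $L^1$. This ratio is bounded away from $0$ there, so $R\to(a-\lambda)t-\ln k$ in $L^1$. The bound $R\le C(1+t)$ controls the remaining times. Therefore the last bracket in~\eqref{eq:Phi-int}, evaluated at $t=t_A+s_0$, tends to $k_0$, and $e^{-at}\Phi(t)=M_0q+o(1)$ at that time. Together with~\eqref{eq:n-int}, this proves the assertion for $s=s_0$.

Fix now $s_1>s_0$. On $[t_A+s_0,t_A+s_1]$ we have $z=O(M)$ by~\eqref{eq:apriori}. Integrating over this interval,
\[
\int\min\{\rho_1,v\}^2\le\int\rho_1v=\int(\dot\rho_2+\delta_2\rho_2)=O(M).
\]
By~\eqref{eq:wP}, the pair $M^{-1}(\Phi,n)(t_A+\cdot)$ thus solves~\eqref{eq:limit} up to an error $O(M^{-1/2})$ in $L^1(s_0,s_1)$. Gronwall's inequality concludes the proof.
\end{proof}

\subsection{Sorting the therapies}

A \emph{program} is a finite list of times $0\le t_1<\dots<t_m$ and of vectors $I_j\in\R_+\times\{0\}\times\R_+$. We denote by $z(t;u)$ the solution of~\eqref{eq:ode} which starts from $z(0-)=0$ and jumps by $I_j$ at time $t_j$. The program is \emph{simple} if $t_1>0$ and each $I_j$ is a multiple of $\ee_1$ or of $\ee_3$.

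\begin{prop}\label{prop:sort}
Let $K_c,K_e\subseteq[0,U]$ be disjoint finite unions of closed, possibly degenerate, intervals. There is a continuous function $\psi:K_e\to(0,+\infty)$, strictly decreasing on each component, with the following property. For every $\eps>0$ there are a simple program, a time $T_0>t_m$ and $M\ge1/\eps$ such that $z(T_0;u)$ satisfies
\begin{align}
&\rho_1\le\eps,\quad v\ge1/\eps&&\text{whenever }D(u)\in K_c,\label{eq:out-c}\\
&\abs{\Phi-M\psi(D(u))}+n\le\eps M&&\text{whenever }D(u)\in K_e.\label{eq:out-e}
\end{align}
\end{prop}

\begin{proof}
Let $K=K_c\cup K_e$. Call a continuous function $\varphi:K\to\R$ \emph{attainable} if, for every $\eps'>0$, there are a program, a time $t$ later than all its impulses, and $M_0>0$ such that
\[
\Bigl|\frac1{M_0}\Bigl(\Phi(z(t;u))-\int_0^{+\infty}e^{-a\tau}u(t+\tau)\dd\tau\Bigr)-\varphi(D(u))\Bigr|\le\eps'
\quad\text{whenever }D(u)\in K .
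\]
The empty program, with $t=0$ and $M_0=1/a$, shows that $\varphi(d)=-d$ is attainable.

If $\varphi$ is attainable, then so is $d\mapsto\Phi_{\varphi(d)-\vartheta}(s)$, for all $\vartheta$ and $s$. Indeed, the states $z(t;u)$ form a bounded set, so we can add at time $t$ the impulse $I_A$ of Lemma~\ref{lem:pulse}. The corresponding $q$ is within $\eps'$ of $\varphi(D(u))-\vartheta$. The claim follows by observing at time $t+t_A+s$, with $M$ in place of $M_0$: the map $q\mapsto\Phi_q(s)$ is uniformly continuous on bounded sets, and the integral of the control is at most $U/a=o(M)$.

Suppose that $\varphi$ is strictly monotone on each component of $K$, and that the images of the components are disjoint. This is the case for $\varphi(d)=-d$. Choose $\vartheta$ above the lowest $j$ images and below the others, and take $s$ large. By Lemma~\ref{lem:flip}, the new function is of the same type. The order of the lowest $j$ images is reversed, and so is the monotonicity on the corresponding components. The other components keep their rank and monotonicity. Call this operation a flip.

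Flips produce any order and any choice of monotonicities. To put one of the lowest $j$ components in position $j$, flip it to the bottom, flip it alone if its monotonicity has to be corrected, and flip the lowest $j$. Then repeat with $j-1$. We thus obtain an attainable $\varphi$ and a number $\vartheta$ such that $\psi=\varphi-\vartheta$ is negative on $K_c$, positive on $K_e$, and strictly decreasing on each component.

We apply Lemma~\ref{lem:pulse} a last time, with this $\vartheta$. Let $\mathcal Q\subseteq(-\infty,0)$ be a compact neighborhood of $\psi(K_c)$. Choose $s$ such that $e^{(\lambda-a)s}\le\eps/4$ and $s-1>s_q$ on $\mathcal Q$. Then choose $\eps'$ small, then $A$ large, and set $T_0=t+t_A+s$.

If $D(u)\in K_e$, then $q>0$, and~\eqref{eq:early} gives~\eqref{eq:out-e} with $Me^{as}$ in place of $M$ and $\eps/2$ in place of $\eps$. If $D(u)\in K_c$, then $q\in\mathcal Q$. On $[T_0-1,T_0]$ we have $v\ge-w\ge cM$ and $\rho_1\le CM$, with $c,C$ independent of $A$. Hence $\rho_1(T_0)\le CMe^{a-cM}$, and~\eqref{eq:out-c} holds with $\eps/2$ for large $A$.

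Finally, split each impulse into its two components and shift these to distinct positive times. The trajectories are bounded uniformly in $u$, and $F$ is locally Lipschitz. So small shifts change $z(T_0;u)$ arbitrarily little, uniformly in $u$.
\end{proof}

\section{Dependence of the outcome on the control}\label{sec:main}

In this section we first encode a simple program in the initial datum of~\eqref{eq:sys}, and then we prove the main theorem.

Given a simple program, let $\Omega_\kappa$ and $h_j(t)=H_tg_j$ be the domains and the solutions of the heat equation constructed in Proposition~\ref{prop:horn}. Set $a_j=a$ if $I_j$ is a multiple of $\ee_1$, and $a_j=-\delta_v$ otherwise. Each function
\[
y_j(t)=e^{a_j(t-t_j)}h_j(t)\,I_j
\]
solves~\eqref{eq:sys} with zero control. Let $z_\kappa(t;u)$ be the solution of~\eqref{eq:sys} in $\Omega_\kappa$ with control $u\in\mathcal U$ and initial datum $\sum_jy_j(0)$.

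\begin{prop}\label{prop:real}
For every $T_0>t_m$,
\[
\lim_{\kappa\to+\infty}\ \sup_{u\in\mathcal U}\ \norm{z_\kappa(T_0;u)-z(T_0;\av u)}_1=0 .
\]
\end{prop}

\begin{proof}
Choose an arbitrary control $u=u_\kappa$ for each $\kappa$, and write $z_\kappa(t)=z_\kappa(t;u)$, $z(t)=z(t;\av u)$. For $t\le T_0$ different from the impulse times, define
\[
Z(t)=z(t)+\sum_{t_j>t}y_j(t),\qquad\mathcal E(t)=\limsup_{\kappa\to+\infty}\norm{z_\kappa(t)-Z(t)}_1 .
\]
Let $s<t$ be two such times. We claim that, with $C$ independent of $s$ and $t$,
\begin{equation}\label{eq:step}
\mathcal E(t)\le\begin{cases}C\mathcal E(s)&\text{if $(s,t)$ contains no impulse time,}\\
C\mathcal E(s)+C(t-s)&\text{if $(s,t)$ contains exactly one, say $t_i$.}\end{cases}
\end{equation}
Since $\mathcal E(0)=0$, and each $t_i$ can be crossed by an arbitrarily short interval, the claim implies $\mathcal E(T_0)=0$, which is the assertion.

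Let $\tilde z$ be the solution on $[s,t]$ with control $u$ and $\tilde z(s)=Z(s)$. By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:s1}
\limsup_\kappa\norm{z_\kappa(t)-\tilde z(t)}_1\le C\mathcal E(s).
\end{equation}
Let $y_0$ be the solution with control $u$ whose value at time $s$ is $z(s)$ in the first case, and $z(s)+y_i(s)$ in the second. Set correspondingly $h_0=1$ or $h_0=1+h_i$. With $\mathcal J=\{0\}\cup\{j:t_j>t\}$, we have $\tilde z(s)=\sum_{j\in\mathcal J}y_j(s)$. At time $t$, Lemma~\ref{lem:lip} gives
\[
\abs{y_j}\le Ch_j,\qquad\abs{\tilde z-y_j}\le C\sum_{l\in\mathcal J\setminus\{j\}}h_l\qquad(j\in\mathcal J).
\]
Where the controls differ, their contribution is absorbed by $h_0\ge1$. At each point of $\Omega_\kappa$, use the second inequality for the index $j$ with the largest $h_j$, and the first one for the other indices. We obtain
\begin{equation}\label{eq:s2}
\Bigl\|\tilde z(t)-\sum_{j\in\mathcal J}y_j(t)\Bigr\|_1\le C\sum_{j,l\in\mathcal J,\ j\ne l}\av{\min\{h_j(t),h_l(t)\}}\to0,
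\end{equation}
by points 3 and 4 of Proposition~\ref{prop:horn}.

It remains to compare $y_0(t)$ with $z(t)$. In the first case, both functions are bounded uniformly in $\kappa$ by~\eqref{eq:apriori}, and
\[
y_0(t)-z(t)=\int_s^tH_{t-\tau}\bigl(F(y_0)-F(z)\bigr)\dd\tau+\int_s^tH_{t-\tau}(u-\av u)\,\ee_3\dd\tau .
\]
The last integral is $O(\kappa^{-2})$ in $L^2$, by point 1 of Proposition~\ref{prop:horn}. So $\norm{y_0(t)-z(t)}_2\to0$ by Gronwall's inequality.

In the second case, $\norm{y_0}_1\le C$ on $[s,t]$ by Lemma~\ref{lem:lip}. If $I_i$ is a multiple of $\ee_1$, the quantity $n$ associated with $y_0$ is bounded uniformly in $\kappa$ at time $s$, hence on $[s,t]$ by~\eqref{eq:apriori}. Otherwise the same holds for $P$. So one factor of $\rho_1v$ is uniformly bounded, and $\norm{F(y_0)}_1\le C$. Therefore, in $L^1$,
\[
y_0(t)=z(s)+e^{a_i(s-t_i)}h_i(t)I_i+O(t-s).
\]
On the other hand $z(t)=z(s)+I_i+O(t-s)$, and $\norm{h_i(t)-1}_1\to0$. Together with~\eqref{eq:s1} and~\eqref{eq:s2}, these comparisons prove~\eqref{eq:step}.
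\end{proof}

\begin{theorem}\label{thm:main}
Assume $N\ge2$, $a>0$, \eqref{eq:standing} and $-\delta_v<\lambda<a$. Let $K_c,K_e$ be disjoint closed subsets of $[0,U]$. There exist a smooth bounded domain $\Omega\subseteq\R^N$ diffeomorphic to a ball, smooth nonnegative initial data with $\rho_{2,o}=0$, and $c,T_0>0$ such that the following holds for every $u\in\mathcal U$.
\begin{enumerate}
\item If $D(u)\in K_e$, then $\int_\Omega\rho_1(t,x)\dd x\ge ce^{at}$ for all $t\ge0$.
\item If $D(u)\in K_c$ and $u\ge U_*$ for $t\ge T_0$, then $u$ cures the tumor.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $K_c$ and $K_e$ by their closed $\eta$-neighborhoods in $[0,U]$ for a small $\eta$, if necessary, we may apply Proposition~\ref{prop:sort}. Fix $V>a$ and $\eps_0>0$ with $(2\eps_0+\delta_v)(V+\eps_0)\le U_*$. Choose $\eps>0$ so small that
\[
\eps\le\eps_0,\qquad1/\eps\ge V+\eps_0,\qquad(2+3C_*)\eps\le\tfrac12\min_{K_e}\psi .
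\]
Take the corresponding program, $T_0$ and $M$. We let $\Omega=\Omega_\kappa$, with the initial datum of Proposition~\ref{prop:real}, for $\kappa$ large.

Let $D(u)\in K_e$. By~\eqref{eq:out-e} and Proposition~\ref{prop:real},
\[
\abs{\av{\Phi(T_0)}-M\psi(D(u))}+\av{n(T_0)}\le2\eps M .
\]
Since $\eps M\ge1$, Lemma~\ref{lem:escape} with $t_0=T_0$ gives
\begin{equation}\label{eq:Lambda}
\abs{\Lambda(u)-M\psi(D(u))}\le(2+3C_*)\eps M .
\end{equation}
So $\Lambda(u)\ge\frac M2\min\psi$. The function $e^{-at}\av{\rho_1(t)}$ is nonincreasing, and point 1 follows.

Let $u$ be as in point 2. Denote by $\hat z$ the solution of~\eqref{eq:sys} for $t\ge T_0$ with control $u$ and with the constant datum $z(T_0;\av u)$. By~\eqref{eq:out-c} and Lemma~\ref{lem:cure}, $\hat\rho_1\le\eps_0$ and $\hat v\ge V+\eps_0$ for all $t\ge T_0$. By Lemma~\ref{lem:lip}, point 2 of Proposition~\ref{prop:horn}, and Proposition~\ref{prop:real},
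\[
\norm{(z_\kappa-\hat z)(T_0+\tau_0)}_\infty\le2e^{L\tau_0}\norm{z_\kappa(T_0;u)-z(T_0;\av u)}_1\le\eps_0
\]
for $\kappa$ large, independently of $u$. Hence $\rho_1\le2\eps_0$ and $v\ge V$ at time $T_0+\tau_0$, and Lemma~\ref{lem:cure} shows that $u$ cures the tumor.
\end{proof}

The choice $K_c=\{U_*\}$, $K_e=\{U\}$, together with Theorems~\ref{thm:slow} and~\ref{thm:fast}, gives the following characterization.

\begin{corollary}
Assume $N\ge2$, $a>0$ and $U>a\delta_v/\beta$. There exist a smooth bounded domain and initial data for which some $u\in\mathcal U$ cures the tumor, while $u\equiv U$ does not, if and only if
\[
1-\frac{\delta_v}{\delta_2}<\frac{b\beta}B<1+\frac{\alpha-\delta_1}{\delta_2}.
\]
\end{corollary}

\begin{remark}
By~\eqref{eq:apriori}, the rate $e^{at}$ in Theorem~\ref{thm:main} is the largest possible. Taking $K_c=\{d\}$ with $d\in[U_*,U]$, and for $K_e$ the complement of a small open interval around $d$, we find a curable tumor whose curative constant doses all lie in that interval.
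\end{remark}

\section{Optimal control problem}\label{sec:opt}

In this section we show that the uniqueness in Theorem~\ref{thm:slow} fails throughout the range $-\delta_v<\lambda<a$. Local minimizers are understood in the strong topology of $L^2$.

\begin{theorem}\label{thm:minima}
Assume $N\ge2$, $a>0$, \eqref{eq:standing} and $-\delta_v<\lambda<a$. Let $J_T$ be as in~\eqref{eq:J} and let $m\ge1$. There exist a smooth bounded domain, smooth nonnegative initial data and $c,C>0$ such that, for all large $T$,
\[
\min_{\mathcal U_T}J_T\le C\bigl(e^{-cT}+\gamma_3T\bigr),
\]
and $J_T$ has at least $m+1$ local minimizers in $\mathcal U_T$, one of which satisfies $J_T\ge ce^{aT}$. The same holds in the class of controls depending only on time.
\end{theorem}

\begin{proof}
Fix $U_*<d_0<d_1'<d_1<\dots<d_m'<d_m<U$ and set
\[
K_c=\{d_1',\dots,d_m'\},\qquad K_e=\{d_0,\dots,d_{m-1}\}\cup[d_m,U].
\]
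Perform the construction of Theorem~\ref{thm:main}, requiring also that $(2+3C_*)\eps\le\frac13(\psi(d_m)-\psi(U))$. Extend the elements of $\mathcal U_T$ by zero after $T$, so that $D$ is a continuous linear functional of them, and consider
\[
\mathcal S_i=\{u\in\mathcal U_T:d_{i-1}\le D(u)\le d_i\}\quad(1\le i\le m),\qquad\mathcal S_{m+1}=\{u\in\mathcal U_T:D(u)\ge d_m\}.
\]
These sets are closed and convex. For large $T$, the constant $d_i'$ on $(0,T)$ belongs to $\mathcal S_i$, and the constant $U$ belongs to $\mathcal S_{m+1}$. The functional $J_T$ is weakly lower semicontinuous, so it attains its minimum on each $\mathcal S_i$ at some $u_i$; see~\cite[Theorem~5.1]{GR} and its proof.

The constant dose $d_i'$, continued forever, cures the tumor. Since $J_T$ does not depend on the control after $T$, we get $J_T(u_i)\le C(e^{-cT}+\gamma_3T)$ for $i\le m$. On the other hand, $J_T(u)\ge ce^{aT}$ whenever $D(u)\in K_e$. Hence $d_{i-1}<D(u_i)<d_i$ for $i\le m$ and $T$ large, and $J_T(u_{m+1})\ge ce^{aT}$.

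By Lemma~\ref{lem:escape}, uniformly in $u\in\mathcal U$,
\[
e^{-a(T-T_0)}J_T(u)\to\frac{\gamma_1\abs\Omega}{1-k}\Lambda(u)\qquad\text{as }T\to+\infty .
\]
If $D(u)=d_m$, then~\eqref{eq:Lambda} gives $\Lambda(u)-\Lambda(U)\ge\frac M3(\psi(d_m)-\psi(U))>0$. So, for large $T$, all such controls have $J_T(u)>J_T(U)$, and therefore $D(u_{m+1})>d_m$.

Thus each $\mathcal S_i$ is a neighborhood of $u_i$ in $\mathcal U_T$, and $u_1,\dots,u_{m+1}$ are distinct local minimizers. The only competitors we used are constant, so the proof also applies to controls depending only on time.
\end{proof}

\appendix

\section{Results on the heat equation in a horn}\label{sec:horn}

Recall that all norms refer to the normalized Lebesgue measure.

\begin{prop}\label{prop:horn}
Let $N\ge2$ and $0<t_1<\dots<t_m$. For large $\kappa$ there are smooth bounded domains $\Omega_\kappa\subseteq\R^N$, diffeomorphic to a ball, and smooth functions $g_j\ge0$ with $\av{g_j}=1$, such that the following holds for $h_j(t)=H_tg_j$ and for some $c_0,\tau_0>0$ independent of $\kappa$.
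\begin{enumerate}
\item $\norm{H_tf-\av f}_2\le e^{-c_0\kappa^2t}\norm f_2$ for all $f$ and all $t\ge0$.
\item $\norm{H_{\tau_0}f}_\infty\le2\norm f_1$ for all $f$.
\item If $0\le t<t_j$, then $\av{\min\{1,h_j(t)\}}$ and $\av{\min\{h_j(t),h_l(t)\}}$, $l>j$, tend to $0$ as $\kappa\to+\infty$.
\item If $t>t_j$, then $\norm{h_j(t)-1}_1\to0$ as $\kappa\to+\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\ell=t_m+1$. Fix a smooth convex function $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega(1)=1$, and set
\[
\Gamma(\xi,\eta)=\abs\eta^2+\omega(-\xi)+\omega(\xi-\kappa^2\ell),\qquad(\xi,\eta)\in\R\times\R^{N-1}.
\]
The set $\mathcal C_\kappa=\{\Gamma<1\}$ is a smooth convex cylinder with two caps, on which $-1<\xi<\kappa^2\ell+1$. Let $\Omega_\kappa$ be its image under the diffeomorphism
\[
x_1=\xi/\kappa,\qquad x'=\kappa^{-2}e^{-\xi/(N-1)}\eta .
\]
In the variables $(\xi,\eta)$, the normalized measure $\mu$ of $\Omega_\kappa$ is $e^{-\xi}\dd\xi\dd\eta$ times a constant which is bounded above and below uniformly in $\kappa$. Moreover $\abs{x'}\le e\kappa^{-2}$, and the chain rule gives
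\begin{equation}\label{eq:grad}
\abs{\nabla_{\xi,\eta}f}\le C\kappa^{-1}\abs{\nabla_xf}.
\end{equation}
Fix a nonzero function $\chi\ge0$ in $C_c^\infty(0,1)$, and let $g_j$ be the multiple of $\chi(\xi-\kappa^2t_j)$ with mean $1$.

\emph{Point 1.} By~\cite{Bobkov}, every log-concave probability measure $\mu$ on $\R^N$ satisfies
\[
\operatorname{Var}_\mu f\le C\int\abs y^2\dd\mu(y)\int\abs{\nabla f}^2\dd\mu,
\]
with a universal constant $C$. Our measure is log-concave in $(\xi,\eta)$, and its second moment is bounded uniformly in $\kappa$. By~\eqref{eq:grad}, the first positive Neumann eigenvalue of $\Omega_\kappa$ is at least $c_0\kappa^2$.

\emph{Point 2.} The sets $\mathcal C_\kappa$ satisfy the cone condition with a fixed cone. So, for some $p_0>2$, the embedding $H^1(\mathcal C_\kappa)\subseteq L^{p_0}(\mathcal C_\kappa)$ for the unweighted Lebesgue measure has a uniformly bounded norm~\cite[Theorem~4.12]{AF}. The density of $\mu$ lies between $e^{-C\kappa^2}$ and $C$. Hence, by~\eqref{eq:grad},
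\[
\norm f_{p_0}^2\le e^{C\kappa^2}\bigl(\norm{\nabla_xf}_2^2+\norm f_2^2\bigr).
\]
We now use Nash's argument. Let $\norm{f_0}_1\le1$ and $f(t)=e^{-t}H_tf_0$. By H\"older's inequality, $\norm f_2^{2+2\theta}\le\norm f_{p_0}^2$ with $\theta=1-2/p_0$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\norm f_2^2\le-2e^{-C\kappa^2}\norm f_2^{2+2\theta}.
\]
Integrating and using duality, we get $\norm{H_1}_{1\to2}=\norm{H_1}_{2\to\infty}\le e^{C\kappa^2}$. With point 1,
\[
\norm{H_\tau f_0-\av{f_0}}_\infty\le e^{2C\kappa^2-c_0\kappa^2(\tau-2)},
\]
and we take $\tau_0=2+2C/c_0$.

\emph{Point 3.} The time needed to reach the wide end is measured by
\[
\sigma(x)=\frac{x_1}\kappa-\frac{\abs{x'}^2}{2(N-1)}.
\]
This function satisfies
\begin{equation}\label{eq:sigma}
\Delta\sigma=-1,\qquad\abs{\nabla\sigma}^2=\kappa^{-2}+O(\kappa^{-4}),\qquad\xi-C\kappa^{-2}\le\kappa^2\sigma\le\xi .
\end{equation}
The vector field $\nabla\sigma=(1/\kappa,-x'/(N-1))$ equals $\partial x/\partial\xi$, so $\nabla\sigma\cdot\nabla_x\Gamma=\partial_\xi\Gamma$. Thus the outer normal derivative of $\sigma$ vanishes where $0\le\xi\le\kappa^2\ell$, and it is nonnegative where $\xi\ge\kappa^2\ell$.

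Let $t<t_j$ and $0<\eps<\min\{t_j-t,1/2\}$. Take $\phi\in C_c^\infty(-\eps,\eps)$ with $0\le\phi\le1$ and $\phi=1$ near $0$. For $s\in[0,t]$ and $\kappa$ large, the function $\phi(\sigma+s-t_j)$ is supported where $0<\xi<\kappa^2\ell$, so it satisfies the Neumann condition. By~\eqref{eq:sigma},
\[
\frac{\mathrm d}{\mathrm ds}\av{h_j(s)\,\phi(\sigma+s-t_j)}=\av{h_j(s)\,\phi''(\sigma+s-t_j)\abs{\nabla\sigma}^2}=O(\kappa^{-2}).
\]
The mean on the left equals $1$ at $s=0$. Hence
\begin{equation}\label{eq:conc}
\av{h_j(t)\,\mathbf 1_{\{\abs{\sigma-(t_j-t)}\ge\eps\}}}\to0 .
\end{equation}
For small $\eps$, the sets $\{\abs{\sigma-(t_j-t)}<\eps\}$ with $t_j>t$ are pairwise disjoint, and their measure $\mu$ tends to $0$. Point 3 follows.

\emph{Point 4.} Let $G$ be smooth and nondecreasing, with $G(s)=1$ for $s\le0$ and $G(s)=e^s$ for $s\ge1$. The function $W=G(\kappa^2\sigma)+\kappa^2$ is constant where $\xi\le0$, so its outer normal derivative is nonnegative on the whole boundary. By~\eqref{eq:sigma},
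\[
\Delta W=\kappa^2(G''-G')+O(\abs{G''})\le CW .
\]
Since $g_j\le CW$, the maximum principle gives $h_j(s)\le CW$ for $s\le\ell$.

Let $t>t_j$, and take $\eps>0$ with $\eps<\min\{t_j,1\}$ and $3\eps<c_0(t-t_j)$. Set $f=h_j(t_j-\eps)\mathbf 1_{\{\sigma<2\eps\}}$. By~\eqref{eq:conc}, $\norm{h_j(t_j-\eps)-f}_1\to0$, and so $\av f\to1$. Moreover $0\le f\le e^{3\eps\kappa^2}$ for large $\kappa$. Point 1 now gives $\norm{H_{t-t_j+\eps}f-\av f}_2\to0$. Since the heat semigroup is a contraction in $L^1$, the proof is complete.
\end{proof}

\end{document}
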